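# The Capacity Region for Identification via Multiple Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the identification (ID) capacity region of a general two-user multiple access channel (MAC) with finite alphabets, for all error levels $\mu,\lambda$ of the first and second kind with $\mu+\lambda<1$. No strong converse property is assumed. The region is given by an information-spectrum formula. The average error criterion leads to a second formula, whose region can be larger. For $\lambda=0$ both equal the transmission capacity region at error level $\mu$.

For stationary memoryless MACs we prove that the ID region is the transmission region whenever $\mu+2\lambda<1$, and that no larger range works for all such channels. If $\mu+2\lambda\ge1$ and $\mu+\lambda\ge3/4$, both users attain their single-user capacities simultaneously. For a class that contains all additive MACs, we obtain a single-letter region at every error level with $\mu+\lambda<1$.

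## I. Introduction

Ahlswede and Dueck [1] showed that a receiver who only tests whether one given message was sent can handle doubly exponentially many messages. For a single-user memoryless channel, the optimal doubly exponential rate is the Shannon capacity whenever the two error levels satisfy $\mu+\lambda<1$. Han and Verdú proved this strong converse [2] and developed its method into channel resolvability [3].

Steinberg [4] proved that the ID region of a general MAC contains its transmission region. His converse rests on a partial resolvability lemma, in whose proof Hayashi found a gap [5, Remark 2]. Oohama [6] then derived an outer bound that holds for all $\mu+\lambda<1$ and is tight under a hypothesis of strong converse type.

For a general single-user channel, Watanabe [7] avoided the gap by a minimax argument. He bounded the ID capacity by the transmission capacity at error level $\mu+\lambda$, and the bound is exact for $\lambda=0$. For memoryless MACs with vanishing errors, the equality of the ID and transmission regions is stated in [8]. Boche and Diadamo [9] treat simultaneous identification with vanishing errors over classical-quantum MACs, with a converse that follows Steinberg's technique.

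In this paper we replace the bounds of [6] by exact formulas, under both error criteria considered there (Theorems 1 and 2). In particular, the equality asserted by Steinberg holds for every general two-user MAC with finite alphabets.

The formulas show that the single-user strong converse does not carry over to memoryless MACs. The correct condition is $\mu+2\lambda<1$. The strong converse on the full range $\mu+\lambda<1$ holds only if the transmission region is a rectangle (Theorem 3). Our description of the memoryless case is single-letter except in the triangle $\mu+2\lambda\ge1$, $\mu+\lambda<3/4$. There we give a single-letter answer for a class of channels (Theorem 4). For other channels we have the information-spectrum formula and single-letter inner and outer bounds.

As in [4], which uses Verdú's capacity formula [10], we fix the message of one user and study the channel seen by the other. We need one pair of inputs that serves both users, so we prove a converse inequality for almost every message pair. Bracher and Lapidoth [11] use a bound averaged over messages for a similar purpose on memoryless broadcast channels. Our tool is a one-sided resolvability lemma, based on the pointwise minimum of several independent output approximations. Minimizing over independent estimates is an amplification device familiar from the count-min sketch [12]. The direct part adapts the subset construction of [1], and the inputs that defeat the strong converse are a form of ALOHA [13].

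## II. Identification via Multiple Access Channels

Logarithms are natural, and $[K]=\{1,\dots,K\}$. Let $\mathcal X,\mathcal Y,\mathcal Z$ be finite. A general MAC $\mathbf W$ is an arbitrary sequence of channels $W^n$ from $\mathcal X^n\times\mathcal Y^n$ to $\mathcal Z^n$.

An ID code of length $n$ consists of input distributions $P_{X^n|i}$, $i\in[N_1]$, and $P_{Y^n|j}$, $j\in[N_2]$, together with sets $D_{ij}\subseteq\mathcal Z^n$. Let $Q_{ij}$ be the output distribution produced by the independent inputs $P_{X^n|i}$ and $P_{Y^n|j}$. Set
$$\mu_{n,ij}=Q_{ij}(D_{ij}^c),\qquad \lambda_{n,ij}=\max_{(k,l)\ne(i,j)}Q_{kl}(D_{ij}),$$
where an empty maximum is zero. We write $\mu_n,\lambda_n$ for the maxima of these numbers over $(i,j)$, and $\bar\mu_n,\bar\lambda_n$ for their averages. The rates are
$$r_{t,n}=\frac1n\log\max\{1,\log N_t\},\qquad t=1,2.$$
The maximum in this definition only allows a user of rate zero to have a single message.

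The region $\mathcal C_{\rm ID}(\mu,\lambda|\mathbf W)$ consists of the nonnegative pairs $(R_1,R_2)$ for which some sequence of codes satisfies
$$\liminf_n r_{t,n}\ge R_t\ \ (t=1,2),\qquad\limsup_n\mu_n\le\mu,\qquad\limsup_n\lambda_n\le\lambda .$$
Using $\bar\mu_n,\bar\lambda_n$ instead defines $\mathcal C_{\rm ID,a}(\mu,\lambda|\mathbf W)$. Throughout the paper, $\mu,\lambda\ge0$ and $\mu+\lambda<1$.

Let $\mathcal C_{\rm TR}(\varepsilon|\mathbf W)$ be the set of nonnegative rate pairs achieved by transmission codes whose average error probability has limit superior at most $\varepsilon$. The region $\mathcal C_{\rm TR}(0|\mathbf W)$ was determined by Han [14] and is denoted by $\underline{\mathcal C}(\mathbf W)$ in [6]. By the usual diagonal argument, each of our three regions contains $(R_1,R_2)$ if it contains $((R_1-\gamma)^+,(R_2-\gamma)^+)$ for all small $\gamma>0$.

The result that we improve is the following.

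**Theorem A (Steinberg [4], Oohama [6]).** For every $\mathbf W$,
$$\underline{\mathcal C}(\mathbf W)\subseteq\mathcal C_{\rm ID}(\mu,\lambda|\mathbf W)\subseteq\mathcal C_{\rm ID,a}(\mu,\lambda|\mathbf W)\subseteq\overline{\mathcal C}{}'(\mathbf W).$$

Here $\overline{\mathcal C}{}'(\mathbf W)$ is defined in [6] through spectral sup-information rates and does not depend on $\mu,\lambda$. Our proofs do not use Theorem A. For memoryless channels we use the strong converse for transmission.

**Theorem B (Dueck [15]; see also Ahlswede [16]).** Let $W$ be a stationary memoryless MAC with transmission capacity region $\mathcal C(W)$. Then $\mathcal C_{\rm TR}(\varepsilon|W)=\mathcal C(W)$ for all $0\le\varepsilon<1$.

## III. Main Results

### A. Definitions of the Regions

For finite random variables put
$$\imath(X;Z)=\log\frac{P_{Z|X}(Z|X)}{P_Z(Z)},\qquad \imath(X;Z|S)=\log\frac{P_{Z|XS}(Z|X,S)}{P_{Z|S}(Z|S)}.$$
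Given rates $R_1,R_2$ and independent inputs $X^n,Y^n$ with output $Z^n$, define the events
$$B_{1,\gamma}=\{\imath(X^n;Z^n)\le n(R_1-\gamma)\},\qquad B_{2,\gamma}=\{\imath(Y^n;Z^n)\le n(R_2-\gamma)\}.$$

**Definition 1.** The set $\mathcal R(\mu,\lambda|\mathbf W)$ consists of the nonnegative pairs $(R_1,R_2)$ for which there are independent inputs $X^n,Y^n$ and sets $A_n\subseteq\mathcal Z^n$, $n\ge1$, such that for every $\gamma>0$,
$$\limsup_n\Pr\{Z^n\notin A_n\}\le\mu,\qquad \limsup_n\Pr\big(\{Z^n\in A_n\}\cap B_{t,\gamma}\big)\le\lambda\quad(t=1,2).\tag{1}$$

**Definition 2.** The set $\mathcal R_{\rm a}(\mu,\lambda|\mathbf W)$ consists of the nonnegative pairs for which there are independent inputs $X^n,Y^n$, $n\ge1$, such that for every $\gamma>0$,
$$\limsup_n\Pr(B_{t,\gamma})\le\mu+\lambda\quad(t=1,2),\tag{2}$$
$$\limsup_n\Pr(B_{1,\gamma}\cup B_{2,\gamma})\le\mu+2\lambda.\tag{3}$$

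### B. Statement of Results

For an ID code, let $\Pr_{ij}$ and $\imath_{ij}$ denote probability and information density under the inputs $P_{X^n|i},P_{Y^n|j}$. The converse rests on the following bound, which holds at every block length.

**Proposition 1.** Consider any ID code, any $L\ge1$ and any $j\in[N_2]$. All but at most $|\mathcal X|^{6n^5L}$ indices $i\in[N_1]$ satisfy
$$\Pr\nolimits_{ij}\{Z^n\in D_{ij},\ \imath_{ij}(X^n;Z^n)\le\log L\}\le\lambda_{n,ij}+\frac4n.$$
The same holds with the users interchanged.

**Theorem 1.** For every general MAC and all $\mu,\lambda\ge0$ with $\mu+\lambda<1$,
$$\mathcal C_{\rm ID}(\mu,\lambda|\mathbf W)=\mathcal R(\mu,\lambda|\mathbf W).$$

### C. Results for the Average Error Criterion

**Theorem 2.** For every general MAC and all $\mu,\lambda\ge0$ with $\mu+\lambda<1$,
$$\mathcal C_{\rm ID,a}(\mu,\lambda|\mathbf W)=\mathcal R_{\rm a}(\mu,\lambda|\mathbf W).$$

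**Corollary 1.** Under the same assumptions,
$$\mathcal C_{\rm TR}(\mu|\mathbf W)\subseteq\mathcal C_{\rm ID}(\mu,\lambda|\mathbf W)\subseteq\mathcal C_{\rm ID,a}(\mu,\lambda|\mathbf W)\subseteq\mathcal C_{\rm TR}(\mu+2\lambda|\mathbf W).$$
All four regions coincide for $\lambda=0$. In particular, $\mathcal C_{\rm ID}(0,0|\mathbf W)=\underline{\mathcal C}(\mathbf W)$.

**Example 1.** The two criteria can give different regions. Take binary inputs. Let $W^n$ reveal both input words with probability $1/2$, and output a fixed erasure word otherwise. Let $\mu=\lambda=1/4$. Uniform inputs show that $(\log2,\log2)\in\mathcal R_{\rm a}$. In (1), however, $A_n$ must eventually contain the erasure word, on which both information densities vanish. Hence $\mathcal R=\{(0,0)\}$.

### D. Results for Memoryless Channels

Let $W$ be a stationary memoryless MAC. Write $W_y=W(\cdot|\cdot,y)$ and $W^x=W(\cdot|x,\cdot)$ for the single-user channels obtained by fixing one input letter. With $I(P,V)$ the mutual information of input $P$ and channel $V$, set
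$$C_1=\max_{P_X,\,y}I(P_X,W_y),\qquad C_2=\max_{P_Y,\,x}I(P_Y,W^x),\qquad\mathcal C_\square(W)=[0,C_1]\times[0,C_2].$$

**Theorem 3.** Let $W$ be a stationary memoryless MAC and let $\mu+\lambda<1$. Then
$$\mathcal C(W)\subseteq\mathcal C_{\rm ID}(\mu,\lambda|W)=\mathcal C_{\rm ID,a}(\mu,\lambda|W)\subseteq\mathcal C_\square(W).$$
Moreover:

a) If $\mu+2\lambda<1$, the ID region equals $\mathcal C(W)$.

b) If $\mu+2\lambda\ge1$ and $\mu+\lambda\ge3/4$, it equals $\mathcal C_\square(W)$.

c) On the range $\mu+2\lambda\ge1$, it depends only on $\mu+\lambda$. For all independent single-letter inputs $X,Y$ it then contains
$$\Big(\max_yI(P_X,W_y),\ I(Y;Z)\Big)\quad\text{and}\quad\Big(I(X;Z),\ \max_xI(P_Y,W^x)\Big).$$

By part b), any outer bound that is independent of $\mu,\lambda$ contains $\mathcal C_\square(W)$. Thus the bounds of Theorem A cannot meet on a memoryless MAC unless $\mathcal C(W)=\mathcal C_\square(W)$.

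**Example 2.** The range in part a) is best possible. For the binary multiplier $Z=XY$, every pair in $\mathcal C(W)$ has sum at most one bit. Take $\Pr\{X=1\}=\Pr\{Y=1\}=p=2^{-1/2}$. With $h$ the binary entropy in bits, part c) gives the pair $(h(p),\,1-p\,h(p))$, whose sum exceeds $1.25$ bits. For this channel the ID region therefore equals $\mathcal C(W)$ if and only if $\mu+2\lambda<1$.

Call $W$ *homogeneous* if every $W_{y'}$ can be obtained from every $W_y$ by passing the output through a stochastic kernel, and the same is true of the channels $W^x$. Every additive channel $Z=X+Y+\xi$ is homogeneous, where the inputs and the independent noise $\xi$ take finitely many values in an abelian group. Indeed, the kernels can be taken to be translations.

**Theorem 4.** For a homogeneous stationary memoryless MAC and $\mu+\lambda<1$,
$$\mathcal C_{\rm ID}(\mu,\lambda|W)=\begin{cases}\mathcal C_\square(W)&\text{if }\mu+2\lambda\ge1\text{ and }\mu+\lambda\ge3/4,\\ \mathcal C(W)&\text{otherwise.}\end{cases}$$

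## IV. Proof of Results

### A. A One-Sided Resolvability Problem

Let $V$ be a channel with finite input and output sets. Let $P$ be an input distribution with output distribution $Q$. For $L\ge1$, Steinberg's partial response is the measure
$$\nu(z)=\sum_xP(x)V(z|x)\,\mathbf 1\{V(z|x)\le LQ(z)\}.$$
The truncation depends on $P$. This is what obstructs the counting argument of [4]; see [7, Remark 2]. Instead of approximating $\nu$, we look for a measure that lies approximately between $\nu$ and $Q$ and can be described without reference to $P$. For a $\kappa\times M$ array $c=(x_{sm})$ of inputs, put
$$T_c(z)=\min_{s\in[\kappa]}\frac1M\sum_{m=1}^MV(z|x_{sm}).$$

**Lemma 1.** For all integers $\kappa\ge2$ and $M\ge1$ there is an array $c$ with
$$\sum_z\big(\nu(z)-T_c(z)\big)^++\sum_z\big(T_c(z)-Q(z)\big)^+\le\sqrt{\frac{\kappa L}M}+\frac1{\kappa-1}.$$

The proof is in Appendix A. We also need two elementary facts.

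**Lemma 2.** Let $f$ take values in $[0,1]$. Let $\alpha_1,\dots,\alpha_a$ and $\beta_1,\dots,\beta_b$ be two independent i.i.d. samples. Then $\frac1{ab}\sum_{s,s'}f(\alpha_s,\beta_{s'})$ has mean $\mathsf Ef(\alpha_1,\beta_1)$ and variance at most $1/a+1/b$.

*Proof.* Two terms are independent unless they share an index. At most a fraction $1/a+1/b$ of the ordered pairs of terms share one, and every covariance is at most one. ∎

**Lemma 3.** If $S$ takes at most $m$ values, then with probability at least $1-2/n$,
$$\imath(X;Z)\ge\imath(X;Z|S)-\log(mn^2).$$

*Proof.* Each of the events $\{P_{S|X}(S|X)<1/(mn)\}$ and $\{P_{Z|S}(Z|S)<P_Z(Z)/n\}$ has probability at most $1/n$. Outside them, use $P_{Z|X}(Z|X)\ge P_{S|X}(S|X)P_{Z|XS}(Z|X,S)$. ∎

### B. Proofs of Proposition 1 and the Converse Parts

*Proof of Proposition 1.* Fix $j$ and let $V(z|x)=\sum_yP_{Y^n|j}(y)W^n(z|x,y)$. Take $\kappa=n+1$ and $M=\lceil n^2(n+1)L\rceil$. For each $i$, apply Lemma 1 to $P_{X^n|i}$. Its output distribution is $Q_{ij}$, and we call its partial response $\nu_i$. We obtain an array $c(i)$ for which the sum in Lemma 1 is at most $2/n$.

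There are $|\mathcal X|^{n\kappa M}\le|\mathcal X|^{6n^5L}$ arrays. Apart from at most this many indices, every $i$ therefore has some $k\ne i$ with $c(k)=c(i)$. For such $i$,
$$\nu_i(D_{ij})\le T_{c(i)}(D_{ij})+\frac2n=T_{c(k)}(D_{ij})+\frac2n\le Q_{kj}(D_{ij})+\frac4n\le\lambda_{n,ij}+\frac4n.$$
The left side is the probability in the proposition. ∎

*Converse part of Theorem 1.* Take any sequence of ID codes with $\liminf r_{t,n}\ge R_t$. Put $L_t=n^{-6}\log N_t$ if $R_t>0$, and $L_t=1/n$ if $R_t=0$. In both cases
$$\liminf_n\frac1n\log L_t\ge R_t.\tag{4}$$
Under $\Pr_{ij}$, consider the events
$$F_1=\{\imath_{ij}(X^n;Z^n)\le\log L_1\},\qquad F_2=\{\imath_{ij}(Y^n;Z^n)\le\log L_2\}.$$
If $R_1>0$, Proposition 1 excludes at most $N_1^{6\log|\mathcal X|/n}=o(N_1)$ indices $i$ for each $j$. If $R_1=0$, then $\Pr_{ij}(F_1)\le L_1=1/n$ for all pairs. The same applies to user 2. Hence a fraction $1-o(1)$ of all pairs $(i,j)$ satisfy
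$$\Pr\nolimits_{ij}\big(\{Z^n\in D_{ij}\}\cap F_t\big)\le\lambda_{n,ij}+\frac4n\qquad\text{for both }t=1,2.\tag{5}$$

Now suppose that the codes meet the maximum error criterion. For each large $n$ choose one pair satisfying (5), use its inputs, and put $A_n=D_{ij}$. For each $\gamma>0$, (4) gives $B_{t,\gamma}\subseteq F_t$ for large $n$. Thus (1) holds. ∎

*Converse part of Theorem 2.* The derivation of (5) did not use an error criterion. Put $g_t(i,j)=\Pr_{ij}(F_t)$ for $t=1,2$, and $g_3(i,j)=\Pr_{ij}(F_1\cup F_2)$. Split each event according to whether $Z^n\in D_{ij}$. By (5), the averages of $g_1$ and $g_2$ are at most $\bar\mu_n+\bar\lambda_n+o(1)$, and the average of $g_3$ is at most $\bar\mu_n+2\bar\lambda_n+o(1)$.

By Lemma 2 and Chebyshev's inequality, there are messages $i_1,\dots,i_n$ and $j_1,\dots,j_n$ such that the same three bounds hold for the averages over the $n^2$ pairs $(i_a,j_b)$. Let $S=(S_1,S_2)$ be uniform on $[n]^2$, and let the users encode $i_{S_1}$ and $j_{S_2}$. The resulting inputs $X^n,Y^n$ are independent. Their information densities conditional on $S$ are those of the selected message pair.

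By Lemma 3, the unconditional densities fall below the conditional ones by at most $4\log n$, except with total probability $4/n$. Outside this exception, (4) shows that for large $n$ the event $B_{t,\gamma}$ implies $F_t$ for the selected pair. This proves (2) and (3). ∎

### C. Proofs of the Direct Parts and Corollary 1

Fix independent inputs $X^n,Y^n$ and sets $A_n$. When no sets are specified, take $A_n=\mathcal Z^n$. Assume first that $R_1,R_2>0$. Let $0<2\gamma<\min\{R_1,R_2\}$, and put
$$M_t=\lceil e^{n(R_t-2\gamma)}\rceil,\qquad K_t=nM_t.$$

An *erasure code* consists of words $x_1,\dots,x_{K_1}$ and $y_1,\dots,y_{K_2}$, with decoders $\phi_t:\mathcal Z^n\to[K_t]\cup\{\mathsf e\}$. Let $\hat P$ be the joint law of independent uniform indices $U_1,U_2$ and the output $Z^n$ for the inputs $x_{U_1},y_{U_2}$. For $A\subseteq\mathcal Z^n$ we abbreviate $\hat P\{Z^n\in A\}$ to $\hat P(A)$. Let $E_t=\phi_t^{-1}(\mathsf e)$. Let $G$ be the event that $\phi_t(Z^n)\notin\{U_t,\mathsf e\}$ for some $t$.

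**Lemma 4.** There are erasure codes with $\hat P(G)=o(1)$ and
$$\begin{aligned}
\hat P(A_n^c)&\le\Pr\{Z^n\notin A_n\}+o(1),\\
\hat P(A_n\cap E_t)&\le\Pr\big(\{Z^n\in A_n\}\cap B_{t,\gamma}\big)+o(1)\qquad(t=1,2),\\
\hat P(E_1\cup E_2)&\le\Pr(B_{1,\gamma}\cup B_{2,\gamma})+o(1).
\end{aligned}$$

**Lemma 5.** Let $n$ be large, and fix an erasure code and two sets $A',A''\subseteq\mathcal Z^n$. There are ID encoders with $N_t=\lceil\exp(M_t/n^3)\rceil$ messages, and sets $H_{ij}\subseteq\mathcal Z^n$, such that for $A\in\{A',A''\}$ and all $(k,l)\ne(i,j)$,
$$Q_{ij}\big((A\cap H_{ij})^c\big)\le\hat P(A^c)+\hat P(G)+\frac4n,\tag{6}$$
$$Q_{kl}(A\cap H_{ij})\le\max_t\hat P(A\cap E_t)+\hat P(G)+\frac6n.\tag{7}$$

The proofs are in Appendices B and C. The rates in Lemma 5 tend to $R_t-2\gamma$. By the diagonal argument, it remains only to check the error probabilities for each small $\gamma$.

If $R_2=0<R_1$, user 2 has one message and always sends $Y^n$. Both lemmas then hold, with the same proofs, for the single-user channel $P_{Z^n|X^n}$. One sets $E_2=\emptyset$ and deletes all other conditions on user 2. The case $R_1=0<R_2$ is symmetric. The pair $(0,0)$ is achieved with $N_1=N_2=1$.

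*Direct part of Theorem 1.* Apply Lemma 4 to inputs and sets satisfying (1). Then apply Lemma 5 with $A'=A''=A_n$, and set $D_{ij}=A_n\cap H_{ij}$. By (6) and (7), $\mu_n\le\mu+o(1)$ and $\lambda_n\le\lambda+o(1)$. ∎

*Direct part of Theorem 2.* Apply Lemma 4 to inputs satisfying (2) and (3). Suppose that both rates are positive, and put
$$p_0=\hat P(E_1\cap E_2),\qquad p_1=\hat P(E_1\setminus E_2),\qquad p_2=\hat P(E_2\setminus E_1).$$
Then
$$p_0+p_t\le\mu+\lambda+o(1)\quad(t=1,2),\qquad p_0+p_1+p_2\le\mu+2\lambda+o(1).\tag{8}$$
Define
$$q_t=\min\{p_t,\lambda\}\quad(t=1,2),\qquad q_0=\min\{p_0,\ \lambda-\max(q_1,q_2)\}.$$

Every $z\notin E_t$ satisfies
$$\hat P(\{z\})\le\hat P\{U_t=\phi_t(z)\}+\hat P(G)=1/K_t+\hat P(G)=o(1).$$
Adding points one at a time, we can therefore choose $E_1'\subseteq E_1\setminus E_2$ and $E_2'\subseteq E_2\setminus E_1$ with $\hat P(E_t')=q_t+o(1)$. Apply Lemma 5 with
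$$A'=(E_1\cup E_2)^c\cup E_1'\cup E_2',\qquad A''=A'\cup(E_1\cap E_2).$$
Choose $\alpha\in[0,1]$ with $\alpha p_0=q_0$. Let $D_{ij}=A''\cap H_{ij}$ for a fraction $\alpha+o(1)$ of the pairs, and $D_{ij}=A'\cap H_{ij}$ for the others. Averaging (6) and (7) gives
$$\bar\lambda_n\le\max(q_1,q_2)+q_0+o(1)\le\lambda+o(1),\qquad\bar\mu_n\le\sum_{t=0}^2(p_t-q_t)+o(1).$$
By symmetry assume $p_1\ge p_2$. The last sum equals
$$\begin{cases}p_0+p_1+p_2-2\lambda&\text{if }\lambda\le p_2,\\ p_0+p_1-\lambda&\text{if }p_2<\lambda\le p_1,\\ (p_0+p_1-\lambda)^+&\text{if }p_1<\lambda.\end{cases}$$
In each case (8) bounds it by $\mu+o(1)$.

If $R_2=0<R_1$, take instead $A'=E_1^c$ and $A''=\mathcal Z^n$, and choose $\alpha$ with $\alpha\hat P(E_1)=\min\{\hat P(E_1),\lambda\}$. The two error bounds then follow from $\hat P(E_1)\le\mu+\lambda+o(1)$. ∎

*Proof of Corollary 1.* The middle inclusion is immediate. For the last one, use Theorem 2 and Lemma 4. The erasure code, used for transmission, has error probability at most
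$$\hat P(G)+\hat P(E_1\cup E_2)\le\mu+2\lambda+o(1).$$
If a user has rate zero, we replace that user's random input by its best value.

For the first inclusion we use the argument of Verdú and Han [17]. Take transmission codes achieving $(R_1,R_2)$ at error level $\mu$, with $K_1',K_2'$ messages. Let $X^n,Y^n$ be the codewords of uniform messages. Let $\Delta_u$ be the set on which the first message is decoded as $u$. The probability that $B_{1,\gamma}$ occurs and decoding is correct is at most
$$\frac1{K_1'}\sum_ue^{n(R_1-\gamma)}P_{Z^n}(\Delta_u)\le\frac{e^{n(R_1-\gamma)}}{K_1'}\to0 .$$
The same holds for user 2, so $\Pr(B_{1,\gamma}\cup B_{2,\gamma})\le\mu+o(1)$. Apply Lemma 4, and then Lemma 5 with $A'=A''=(E_1\cup E_2)^c$. This gives $\mu_n\le\mu+o(1)$ and $\lambda_n=o(1)$. ∎

### D. Proofs for Memoryless Channels

*Proof of Theorem 3.* The inner bound $\mathcal C(W)$ and part a) follow from Corollary 1 and Theorem B.

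*The outer bound.* Let $\pi_y$ be the capacity-achieving output distribution of $W_y$. It satisfies $D(W(\cdot|x,y)\|\pi_y)\le C_1$ for all $x$. For arbitrary independent inputs put
$$\Sigma=\sum_{s=1}^n\log\frac{W(Z_s|X_s,Y_s)}{\pi_{Y_s}(Z_s)}.$$
Given the inputs, the summands are independent, with means at most $C_1$ and uniformly bounded variances. Hence $\Pr\{\Sigma>n(C_1+\gamma)\}\to0$. Also,
$$\mathsf E\,e^{\imath(X^n;Z^n)-\Sigma}\le\sum_{y}\ \sum_{z:\,P_{Z^n}(z)>0}P_{Y^n}(y)\Big(\prod_s\pi_{y_s}(z_s)\Big)\sum_xP_{X^n|Z^n}(x|z)\le1.$$
Markov's inequality now gives $\Pr\{\imath(X^n;Z^n)>n(C_1+2\gamma)\}\to0$. If $R_1>C_1$, then $\Pr(B_{1,\gamma})\to1$ for small $\gamma$, contrary to (2). The argument for user 2 is the same. Thus $\mathcal C_{\rm ID,a}\subseteq\mathcal C_\square(W)$.

*Equality of the two criteria.* If the output letter is constant, both regions are $\{(0,0)\}$. Otherwise, reserve the last $\lceil\sqrt n\rceil$ channel uses for independent uniform input letters. Their output is independent of the messages and of the other outputs, and its largest point probability tends to zero.

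On the remaining uses, run the construction from the direct part of Theorem 2, which provides $A'$, $A''$ and $\alpha$. Choose a set $\Gamma$ of reserved outputs with probability $\alpha+o(1)$. For every pair $(i,j)$, test with $A''\cap H_{ij}$ if the reserved output lies in $\Gamma$, and with $A'\cap H_{ij}$ otherwise. The bounds proved for $\bar\mu_n,\bar\lambda_n$ now hold for each pair, and the limiting rates are unchanged. Thus both regions equal $\mathcal R_{\rm a}(\mu,\lambda|W)$.

*Part b).* If $\mu+2\lambda\ge1$, condition (3) is void, so only (2) has to be checked. Let $(P_X^*,y^*)$ attain $C_1$, and let $(P_Y^*,x^*)$ attain $C_2$. Each user tosses one private fair coin for the whole block. On heads the user sends an i.i.d. word with law $P_X^*$ or $P_Y^*$, respectively. On tails the user repeats $x^*$ or $y^*$, respectively.

Let $S$ be the pair of coins. Given $S=(\text{heads},\text{tails})$, the variable $\frac1n\imath(X^n;Z^n|S)$ converges in probability to $C_1$. For $R_1=C_1$, Lemma 3 therefore gives $\Pr(B_{1,\gamma})\le3/4+o(1)$. The same holds for user 2 with $R_2=C_2$. Hence (2) holds when $\mu+\lambda\ge3/4$.

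*Part c).* Condition (2) involves only $\mu+\lambda$, which proves the first assertion. Note that $\mu+2\lambda\ge1$ implies $\mu+\lambda\ge1/2$. Let user 1 send an i.i.d. $P_X$ word. According to a fair coin, let user 2 either repeat a letter $y$ maximizing $I(P_X,W_y)$ or send an i.i.d. $P_Y$ word. For the first stated rate pair, the law of large numbers and Lemma 3 give $\Pr(B_{t,\gamma})\le1/2+o(1)$ for $t=1,2$. The second pair follows by symmetry. ∎

*Proof of Theorem 4.* By Theorem 3, it suffices to show that every $(R_1,R_2)\in\mathcal R_{\rm a}(\mu,\lambda|W)$ lies in $\mathcal C(W)$ when $\mu+\lambda<3/4$. The points of $\mathcal C_\square(W)$ on the axes belong to $\mathcal C(W)$, so assume $R_1,R_2>0$.

*Step 1 (Codewords useful to both decoders).* Fix $\theta$ with $1/4<\theta<1-\mu-\lambda$, and then $\delta>0$ with $2\sqrt{\theta-2\delta}\ge1+\delta$. Take the erasure codes of Lemma 4, and define the matrices
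$$s_t(u,v)=\hat P\{\phi_t(Z^n)=U_t\mid U_1=u,\ U_2=v\},\qquad t=1,2.$$
For large $n$, each matrix has average at least $\theta$.

Let $\mathcal I_t$ be the set of rows of $s_t$ with average at least $\delta$, and let $\sigma_t=|\mathcal I_t|/K_1$. Let $\tau_t$ be the fraction of columns with average at least $\delta$. Then $\theta\le\sigma_t\tau_t+2\delta$, so
$$\sigma_t+\tau_t\ge2\sqrt{\sigma_t\tau_t}\ge1+\delta .$$
Consequently $\sigma_1+\sigma_2\ge1+\delta$ or $\tau_1+\tau_2\ge1+\delta$. For each $n$ the two cases are symmetric under interchange of the users, and we treat the first. In that case $|\mathcal I_1\cap\mathcal I_2|\ge\delta K_1$.

Let $U_2'$ be uniform on $[K_2]$ and independent of everything else. A row with average at least $\delta$ has at least a fraction $\delta/2$ of its entries above or equal to $\delta/2$. Conditioning on $U_1$, we find that with probability at least $\delta^3/4$,
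$$s_2(U_1,U_2)\ge\delta/2\quad\text{and}\quad s_1(U_1,U_2')\ge\delta/2.\tag{9}$$

*Step 2 (A joint list decoder).* The blowing-up lemma [18] implies that, under a product distribution, the Hamming neighborhood of radius $n^{2/3}$ of a set of probability at least $\delta/2$ has probability $1-o(1)$. This is uniform in the set and the distribution.

Let $\Phi_t(z)$ be the set of indices taken by $\phi_t$ within distance $n^{2/3}$ of $z$. Its size is at most the volume $\ell=e^{o(n)}$ of that ball. Suppose that $s_t(u,v)\ge\delta/2$ and $(x_u,y_v)$ is sent. Then, for large $n$, the set $\Phi_t(Z^n)$ contains the index of user $t$ with probability at least $3/4$.

The receiver draws $U_2'$. For each $v\in[K_2]$, it passes $Z^n$ letter by letter through the kernels that convert the channels indexed by $y_v$ into those indexed by $y_{U_2'}$. Call the result $\tilde Z_v$. Given $U_1,U_2,U_2'$, the word $\tilde Z_{U_2}$ has law $W^n(\cdot|x_{U_1},y_{U_2'})$. The receiver outputs the list
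$$\{(u,v):\ v\in\Phi_2(Z^n),\ u\in\Phi_1(\tilde Z_v)\},$$
which has at most $\ell^2$ elements. Given indices satisfying (9), the union bound shows that the list contains $(U_1,U_2)$ with probability at least $1/2$. The overall success probability is thus at least $\delta^3/8$.

*Step 3 (Removing the list).* Give user $t$ a total of $\lfloor K_t/(n\ell^2)\rfloor$ messages, and assign them independent uniform indices in $[K_t]$. The transmitted indices are uniform, and the indices of the other messages are independent of the list. With probability at least $1-2/n$, none of these other indices occurs in the corresponding coordinate of the list.

Both messages are therefore recovered with probability at least $\delta^3/8-2/n$. Some fixed assignment, with maximum likelihood decoding, does at least as well. The rates tend to $R_t-2\gamma$, so Theorem B gives $(R_1-2\gamma,R_2-2\gamma)\in\mathcal C(W)$. Letting $\gamma\to0$ completes the proof. ∎

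## Appendix

### A. Proof of Lemma 1

Draw all entries of $c$ independently from $P$. Outputs with $Q(z)=0$ almost surely contribute nothing, so fix $z$ with $Q(z)>0$.

Define the truncated row averages
$$\hat\nu_s(z)=\frac1M\sum_mV(z|x_{sm})\,\mathbf 1\{V(z|x_{sm})\le LQ(z)\}.$$
Each has mean $\nu(z)$ and variance at most $LQ(z)^2/M$. Since $T_c(z)\ge\min_s\hat\nu_s(z)$, Jensen's inequality gives
$$\mathsf E\big(\nu(z)-T_c(z)\big)^+\le\mathsf E\Big[\sum_s\big(\hat\nu_s(z)-\nu(z)\big)^2\Big]^{1/2}\le Q(z)\sqrt{\frac{\kappa L}M}.$$

The untruncated row averages are independent and have mean $Q(z)$. Markov's inequality therefore gives $\Pr\{T_c(z)>aQ(z)\}\le a^{-\kappa}$ for $a\ge1$. Hence
$$\mathsf E\big(T_c(z)-Q(z)\big)^+\le Q(z)\int_1^\infty a^{-\kappa}\,da=\frac{Q(z)}{\kappa-1}.$$
Sum both bounds over $z$, and choose an array for which the total does not exceed its mean. ∎

### B. Proof of Lemma 4

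Draw the words $x_u$ from $P_{X^n}$ and the words $y_v$ from $P_{Y^n}$, all independently. Let $\phi_1(z)$ be the least $u$ with
$$P_{Z^n|X^n}(z|x_u)>e^{n(R_1-\gamma)}P_{Z^n}(z),$$
and let $\phi_1(z)=\mathsf e$ if there is no such $u$. Define $\phi_2$ in the same way.

A word of user $t$ that was not sent is independent of the output. By Markov's inequality, it passes its test with probability at most $e^{-n(R_t-\gamma)}$. Hence
$$\mathsf E\,\hat P(G)\le\sum_tK_te^{-n(R_t-\gamma)}\to0.$$

Regard $B_{t,\gamma}$ as a fixed subset of $\mathcal X^n\times\mathcal Y^n\times\mathcal Z^n$. If $Z^n\in E_t$, then the transmitted word of user $t$ failed its test, so $(x_{U_1},y_{U_2},Z^n)\in B_{t,\gamma}$.

For any fixed set $F$ of triples, apply Lemma 2 to $f(x,y)=W^n(\{z:(x,y,z)\in F\}|x,y)$. It shows that the $\hat P$-probability of $F$ has mean $\Pr(F)$ and variance at most $1/K_1+1/K_2$. Use this for the four events on the right sides in Lemma 4. By the inequalities of Markov and Chebyshev, all the assertions hold simultaneously for some choice of words. ∎

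### C. Proof of Lemma 5

By symmetry assume $M_1\le M_2$, so that $N_1\le N_2$. Give each message $i$ a list $u_{i1},\dots,u_{iM_1}$ of uniform elements of $[K_1]$. Give each message $j$ a list $v_{j1},\dots,v_{jM_2}$ of uniform elements of $[K_2]$. All entries are independent. Let $\mathcal U_i$ and $\mathcal V_j$ be the sets of entries. We require two properties.

(i) For $k\ne i$, at most a fraction $2/n$ of the entries of list $k$ lie in $\mathcal U_i$. The same holds for user 2.

(ii) Let $F$ be any of the seven events $G$, $\{Z^n\notin A\}$ and $\{Z^n\in A\cap E_t\}$, where $t=1,2$ and $A\in\{A',A''\}$. Put $f(u,v)=\hat P(F\mid U_1=u,U_2=v)$. Then for all $i,j$,
$$\frac1{M_1M_2}\sum_{m,m'}f(u_{im},v_{jm'})\le\hat P(F)+\frac2n.$$

Since $M_t/K_t=1/n$, Hoeffding's inequality bounds the probability that (i) fails by $\sum_tN_t^2e^{-2M_t/n^2}$.

For (ii), expose the shorter lists first. Let $\bar f(u)=K_2^{-1}\sum_vf(u,v)$. Except with probability $N_1e^{-2M_1/n^2}$,
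$$\frac1{M_1}\sum_m\bar f(u_{im})\le\hat P(F)+\frac1n\qquad\text{for all }i.\tag{10}$$
Given the lists of user 1, the double average in (ii) is an average of $M_2$ independent variables in $[0,1]$. Their mean is the left side of (10). The probability that the average exceeds this mean by more than $1/n$ for some $(i,j)$ is at most $N_1N_2e^{-2M_2/n^2}\le N_2^2e^{-2M_2/n^2}$.

All these failure probabilities tend to zero, because $N_t\le2\exp(M_t/n^3)$ and $M_t$ grows exponentially. Fix lists satisfying (i) and (ii).

To send a message, a user picks a uniform position in its list and transmits the word whose index $U_t$ stands there. By (ii), under every message pair each of the seven events has probability at most its $\hat P$-probability plus $2/n$. Put
$$H_{ij}=\{z:\ \phi_1(z)\in\mathcal U_i\cup\{\mathsf e\},\ \ \phi_2(z)\in\mathcal V_j\cup\{\mathsf e\}\}.$$

If $(i,j)$ is sent, then $Z^n\notin A\cap H_{ij}$ implies $Z^n\notin A$ or $G$. This gives (6).

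Now let $(k,l)$ be sent, with $k\ne i$. Then $Z^n\in A\cap H_{ij}$ implies one of the three events $G$, $\{Z^n\in A\cap E_1\}$ and $\{U_1\in\mathcal U_i\}$. By (i), the last has probability at most $2/n$. The case $l\ne j$ is symmetric. This gives (7). ∎
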